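# Tight Block Coordinate and Finite-Sum Complexity of Strongly Monotone Variational Inequalities over General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate and variance-reduced methods for variational inequalities can exploit nonuniform Lipschitz constants $\lambda=(L_1,\dots,L_m)$. For a $\gamma$-strongly convex regularizer, Diakonikolas (2024) proved a linear rate governed by $\|\lambda\|_{1/2}/\gamma$ in any norm. That work treats strongly monotone operators as an equivalent case and asks how far the dependence on $\lambda$ can be improved. We answer this question for $\gamma$-strongly monotone operators. For every positive $\lambda$ and all sufficiently small $\gamma$ and $\epsilon$, the worst-case number of queries over all norms and dimensions is
$$\Theta\big(\|\lambda\|_1\,\|\lambda\|_{2/3}\,\gamma^{-2}\log(1/\epsilon)\big),$$
with universal constants, for both block and finite-sum oracles. More generally, the optimal Euclidean bound is multiplied by the worst admissible squared distance of the norm from a Euclidean one. Thus strong monotonicity cannot in general be moved into the regularizer. The lower bound holds for all randomized algorithms and needs no constraints. It uses a specially constructed norm that couples the blocks, in very high dimension.

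## 1 Introduction

Large equilibrium problems are often accessed one piece at a time: a query returns one block of coordinates of an operator, or one of its summands. When some pieces vary much faster than others, an algorithm should query them more often. The savings depend on the whole vector $\lambda$ of Lipschitz constants.

Diakonikolas [7] quantified these savings with a single method for both kinds of access. For a monotone operator and a $\gamma$-strongly convex regularizer, its complexity is $m+\|\lambda\|_{1/2}/\gamma$ times a logarithm. The norm is arbitrary and enters only through that logarithm. The paper asks whether $\|\lambda\|_{1/2}$ can be lowered to $\|\lambda\|_{2/3}$, or ideally to $\|\lambda\|_1$. It also states that placing strong convexity in the regularizer, rather than strong monotonicity in the operator, loses no generality [7, Section 1.1].

We determine the complexity for strongly monotone operators when $\gamma$ is small. The statement about generality is correct for finite sums in Euclidean norms, but it fails in general norms. There the optimal bound is quadratic in $1/\gamma$, and its coefficient is the *product* of the two quantities proposed in [7]. The convergence theorem of [7], which concerns strongly convex regularizers, is unaffected.

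### 1.1 Problem Setup

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$. We consider operators $F=\sum_{j=1}^mF_j$ such that, for all $x,y\in\mathbb R^d$,
$$\|F_j(x)-F_j(y)\|_*\le L_j\|x-y\|\qquad(j\in[m]),\tag{1}$$
$$\langle F(x)-F(y),x-y\rangle\ge\gamma\|x-y\|^2.\tag{2}$$
Here $\gamma$ and all $L_j$ are positive, and $\|\lambda\|_r=(\sum_jL_j^r)^{1/r}$. Given a proper closed convex function $g$, we seek the unique $x^*$ with $0\in F(x^*)+\partial g(x^*)$. This is the solution of the generalized Minty inequality studied in [7].

A query $(j,x)$ returns $F_j(x)$. In the *block coordinate* case, the coordinates are partitioned into $m$ blocks and $F_j=U^jF$, where $U^j$ sets all blocks except the $j$th to zero. An algorithm knows the norm, the partition, $g$, $\lambda$, $\gamma$ and a starting point $x_0$. Its queries and output may be arbitrary measurable functions of past answers and a random seed. It must return $\hat x$ with
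$$\mathbb E\|\hat x-x^*\|^2\le\epsilon\|x_0-x^*\|^2.$$

The *distortion* of the norm is the least $\chi$ for which some inner-product norm $\|\cdot\|_H$ satisfies $\|x\|^2\le\|x\|_H^2\le\chi\|x\|^2$. It is the squared Banach–Mazur distance to Euclidean space. At a point where $F$ is differentiable, (1) and (2) give
$$\gamma\|v\|^2\le\langle\nabla F\,v,v\rangle\le\|\lambda\|_1\|v\|^2.\tag{3}$$
Hence only norms of distortion at most $\|\lambda\|_1/\gamma$ can occur.

Let $\mathcal K_{\rm sum}(\lambda,\gamma,\chi,\epsilon)$ be the least query budget that suffices in every dimension, for every $g$ and $x_0$, and for every norm of distortion at most $\chi$. Define $\mathcal K_{\rm block}$ in the same way for block problems. Then $\mathcal K_{\rm block}\le\mathcal K_{\rm sum}$.

### 1.2 Main Result

Put $s=\min_jL_j/\|\lambda\|_1$. We prove that for all $\chi\in[1,\infty]$, $\gamma\le10^{-11}s^{14}\|\lambda\|_1$ and $\epsilon\le10^{-8}$, both $\mathcal K_{\rm block}$ and $\mathcal K_{\rm sum}$ are
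$$\Theta\left(\min\Big\{\chi,\frac{\|\lambda\|_1}{\gamma}\Big\}\cdot\frac{\|\lambda\|_{2/3}}{\gamma}\cdot\log\frac1\epsilon\right).\tag{4}$$
The implied constants are universal. We have not optimized the thresholds. The result counts queries only and is a worst case over norms and dimensions. It makes no claim for a prescribed norm such as $\ell_p$.

The main content of (4) is that the cost of the geometry and the cost of sampling multiply. To force the first, we use vectors whose norm is far below their Euclidean length. To force the second, we make each step of progress available from only one block. These requirements conflict, because splitting an operator in the natural way destroys its Lipschitz bound on such vectors. We resolve the conflict with a splitting whose index-specific parts nearly annihilate these vectors, both as inputs and as test vectors. The same property lets us realize the summands as coordinate blocks.

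### 1.3 Related Work

Block methods for monotone operators were developed in [7, 12, 17], and variance-reduced methods in [1, 4, 15]. The published finite-sum lower bounds that we know of are Euclidean. Han, Xie and Zhang [9] treat minimax problems under average smoothness, and Zhou [20] treats monotone inclusions under mean-square Lipschitz continuity. Both restrict the algorithms by a span condition. Peng, Tang and Jia [16] obtain sharp bounds under individual smoothness for nonconvex minimization. Nguyen et al. [14] give block lower bounds for bilinear couplings on disjoint pairs of blocks, again in a Euclidean span model. None of these bounds contains a geometric factor.

In general norms, restarted mirror methods pay for the growth of their distance-generating function [11]. Diakonikolas and Guzmán [8] showed that composite minimization avoids this cost when a known regularizer carries the strong convexity. The method of [7] has the same feature.

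Our upper bound adapts known ideas. It combines Tseng's correction [18], the anchoring of Alacaoglu and Malitsky [1], a SAGA-type table [6], and restarts. Component-wise anchors also appear in [14], and optimizing scalar weights in their step size condition leads to $\|\lambda\|_{2/3}$ as well.

Our contribution is the lower bound. It follows the tradition of chain constructions with hidden directions [5, 13, 19]. The norm is in the spirit of James's tree space [10], and Lemma 6 is a relative of the square-root rule for broadcast schedules [2]. We also use two standard devices: product-space reformulation (see [3]) and logarithmic cutoffs.

## 2 A Hard Family of Block Problems: Description

Rescale so that $\|\lambda\|_1=1$ and $s=\min_jL_j$. Fix parameters
$$0<\mu\le10^{-6}s^{14},\qquad1\le\theta\le1/\mu.\tag{5}$$
Up to a constant, $\mu$ will be the modulus of strong monotonicity, and $\theta$ will bound the distortion. Set
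$$M=\|\lambda\|_{2/3},\qquad q_j=(L_j/M)^{2/3},\qquad R=M\sum_jq_j^2,\qquad p_j=Mq_j^2/R.$$
Both $p$ and $q$ are probability vectors. Using $\sum_jL_j^{2/3}\le s^{-1/3}$ and $R=\sum_jL_j\sqrt{q_j}$, we get
$$q_j\ge s,\quad p_j\ge q_j^2,\quad\sqrt s\le R\le1\le M,\quad\frac{Rp_j}{\sqrt{q_j}}=L_j,\quad\Big(\sum_j\sqrt{p_j}\Big)^2=\frac MR.\tag{6}$$
Throughout, $|\cdot|$ is the standard Euclidean norm.

**Operators on words.** Let $\mathcal H$ be the Hilbert space with orthonormal basis $e_w$, indexed by finite words $w$ over $[m]$. A *tree* is a finite nonempty set of words closed under taking prefixes. Let $T_n$ be the tree of all words of length at most $n$. We write $P_T$ for the coordinate projection onto a set $T$, $P_j$ for the projection onto words ending in $j$, and $P_0$ for the projection onto the empty word $\varnothing$.

Define the isometry $Se_w=\sum_j\sqrt{p_j}\,e_{wj}$ and the difference operator $D=I-S$. From $S^\top S=I$ and $D^\top=-S^\top D$,
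$$\langle Dx,x\rangle=\tfrac12|Dx|^2,\quad D^\top S=-D,\quad|D^\top x|\le|Dx|,\quad|P_jSx|=\sqrt{p_j}\,|x|.\tag{7}$$
For $t>0$, define the contraction
$$A_t=(I+tD^\top)^{-1}=\frac1{1+t}\sum_{i\ge0}\Big(\frac t{1+t}S^\top\Big)^i.$$
It satisfies $I-A_t=tA_tD^\top$. Choose
$$k=\frac R{2\mu},\quad\ell=s^{-2},\quad\beta=1-\frac\mu{R\theta},\quad a=\frac{1+\ell(1-\beta)}\beta,\quad\delta=\frac\mu{\theta\beta}-\frac\mu{2\theta+1}.$$
By (5) and (6),
$$\beta\ge\frac12,\quad k\ge\frac1s,\quad\frac\mu{2\theta}\le\delta\le\frac{2\mu}\theta,\quad0\le a-1\le\frac{4\ell\mu}{R\theta}\le\ell\sqrt{\frac\mu\theta}\le\frac1{\sqrt\theta}.\tag{8}$$
The basic operator and its splitting are
$$J=RD+\mu(I-A_k)+\delta I,\qquad J_j=RD^\top P_jG\ \ (j\in[m]),\qquad J_0=J-\sum_{j=1}^mJ_j,$$
where
$$G=aA_\ell-S=D-\ell A_\ell D^\top+(a-1)A_\ell.\tag{9}$$
The term $RD$ moves mass away from the empty word, and the other two terms of $J$ provide strong monotonicity. Among the pieces, only $J_j$ can append the letter $j$.

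**A norm on labelled words.** Fix a depth $n$ and a number of labels $N$. Let $Y$ have one coordinate for each word of length at most $n$ over $[m]\times[N]$.

A *labelling* $u$ assigns a label $u(w)\in[N]$ to each nonempty $w\in T_n$. It maps $w=j_1\cdots j_t$ to
$$w^u=(j_1,u(j_1))\,(j_2,u(j_1j_2))\cdots(j_t,u(w)).$$
Let $E_u:\mathcal H\to Y$ send $e_w$ to $e_{w^u}$ for $w\in T_n$, and to zero otherwise.

In both $\mathcal H$ and $Y$, let $W$ be the diagonal operator with entry $1$ at the empty word and entry $\max\{1,q_j/p_j\}$ at words whose last letter is $j$. Write $|x|_W^2=\langle Wx,x\rangle$. We have $I\preceq W\preceq I/s$ and $|Sx|_W^2\le2|x|^2$. Since $x=Sx+Dx$,
$$|x|_W^2\le4|x|^2+2|Dx|^2/s\qquad(x\in\mathcal H).\tag{10}$$

Call $z\in\mathcal H$ *slow* if $|z|_W^2\le\theta$ and $|Dz|\le1/k$. Let $\|\cdot\|_Y$ be the norm whose unit ball is the closed convex hull of
$$\{y\in Y:|y|_W\le1\}\ \cup\ \{E_vz:\ z\text{ slow},\ v\text{ any labelling}\}.\tag{11}$$
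Then $\|y\|_Y\le|y|_W\le\sqrt\theta\,\|y\|_Y$.

**The blocks.** The problem is posed on $Y^m$, with blocks $x^{(1)},\dots,x^{(m)}$. Define
$$\bar x=\sum_jL_jx^{(j)},\qquad\xi_j=x^{(j)}-\bar x,\qquad\|x\|^2=\|\bar x\|_Y^2+\frac s\mu\sum_jL_j|\xi_j|^2.\tag{12}$$
This norm does not depend on a choice of labelling. Replacing $\|\bar x\|_Y$ by $|\bar x|_W$ shows that its distortion is at most $\theta$. It is equivalent to $|\cdot|$ with constants that depend only on $\lambda,\mu,\theta$.

Fix a labelling $u$. For a tree $T\subseteq T_n$, put $\Pi_T=P_TE_u^\top$, and abbreviate $\Pi=\Pi_{T_n}$. Define operators on $Y$ by
$$\begin{aligned}
J_{j,T}&=\Pi^\top J_j\Pi_T-\Pi_T^\top J_j^\top(\Pi-\Pi_T),\\
J_{0,T}&=\Pi_T^\top J_0\Pi_T+\mu W(I-\Pi_T^\top\Pi_T),\\
Q_T&=80s^{-6}\,\Pi_T^\top D^\top\Pi_T+sI,
\end{aligned}$$
and a linear operator on $Y^m$ by
$$(\mathcal L_Tx)^{(j)}=J_{j,T}\,x^{(j)}+L_j\big(J_{0,T}\,\bar x+Q_T\,\xi_j\big).\tag{13}$$
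The term $Q_T$ penalizes disagreement among the blocks.

**Hiding the labels.** Exact evaluations of a linear operator could expose $u$. We therefore activate only the part of the tree on which the query is not negligible. For $w\in T_n$, let
$$\sigma_w(x)=\frac{\max_j|x^{(j)}_{w^u}|}{1+|x|}.$$
Let $T(x,\tau)$ be the smallest tree containing every $w$ with $\sigma_w(x)>\tau$. For $\Lambda>0$, the hard operator is
$$F(x)=\frac1\Lambda\int_{e^{-\Lambda}}^1\mathcal L_{T(x,\tau)}\,x\,\frac{d\tau}\tau-b,\qquad b^{(j)}=\frac{L_jR}\beta e_\varnothing.\tag{14}$$
We will choose $n$, $\Lambda$ and $N$ large, in this order.

## 3 Complexity Analysis

We first verify (1) and (2) up to universal constants. We then bound what an algorithm can learn about $u$.

### 3.1 Lipschitz Continuity and Strong Monotonicity

Call an operator on $\mathcal H$ *backward* if, for every tree $T$, it preserves the set of vectors supported on $T$. The operators $S^\top$, $D^\top$, $A_t$ and all coordinate projections are backward.

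**Lemma 1.** *The following statements hold for $j\in[m]$.*

1. *$J_0$ is backward, and $J_j$ maps vectors supported on a tree $T$ to vectors supported on $T\cup Tj$, where $Tj=\{wj:w\in T\}$.*
2. *The vector $h=\sum_{t\ge0}\beta^tS^te_\varnothing$ satisfies $J_jh=0$ and $J_0h=Jh=(R/\beta)e_\varnothing$.*
3. *$|P_jA_\ell x|\le2\sqrt{p_j}\,|x|$ for all $x\in\mathcal H$.*

*Proof.* Since $D^\top S=-D$,
$$J_0=\mu(I-A_k)+\delta I-aRD^\top A_\ell+RD^\top P_0G.\tag{15}$$
This is backward because $P_0G=aP_0A_\ell$. The claim about $J_j$ follows from its definition, as $T\cup Tj$ is a tree.

For the second statement, $Sh=(h-e_\varnothing)/\beta$ and $S^\top h=\beta h$. Hence $A_th=h/(1+t(1-\beta))$, and
$$Gh=\frac{e_\varnothing}\beta,\qquad(I-A_k)h=\frac h{2\theta+1},\qquad RDh=\frac R\beta e_\varnothing-\frac\mu{\theta\beta}h.$$
These identities and the choice of $\delta$ give the claim.

For the third, let $y=P_jy$ be a unit vector and $z=A_\ell^\top y$, so that $z+\ell Dz=y$. Then
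$$|z|^2+\frac\ell2|Dz|^2=\langle y,z\rangle\le|P_jz|\le\sqrt{p_j}\,|z|+|Dz|.$$
Young's inequality gives $|z|^2\le p_j+1/\ell\le2p_j$. Now take adjoints. ∎

The next lemma shows that the quadratic form of $J$ controls $\|\cdot\|_Y$. Define
$$\mathcal E(x)^2=\frac R\mu|Dx|^2+|x-A_k^\top x|^2+\frac{|x|^2}\theta.$$

**Lemma 2.** *For all $x\in\mathcal H$, we have $\langle Jx,x\rangle\ge\frac\mu2\mathcal E(x)^2$ and $\|E_ux\|_Y\le6\,\mathcal E(x)$.*

*Proof.* As $A_k$ is a contraction, $|x-A_k^\top x|^2\le2\langle x-A_kx,x\rangle$. Together with (7) and (8), this proves the first inequality.

For the second, assume $\mathcal E(x)\le1$ and put $z=A_k^\top x$. Then $|z|^2\le\theta$ and $|Dz|=|x-z|/k\le1/k$. By (10), $|z|_W^2\le9\theta$, so $z/3$ is slow. Since $D$ commutes with $A_k^\top$, we have $|D(x-z)|\le2|Dx|$. Applying (10) again gives
$$|x-z|_W^2\le4+\frac{8\mu}{Rs}\le9.$$
Thus $E_uz$ and $E_u(x-z)$ each have $Y$-norm at most $3$. ∎

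For the Lipschitz bounds, we must handle slow vectors placed along *other* labellings. Seen from $u$, such a vector is cut off where the two labellings separate. The following proof shows that this cut is cheap, whatever its shape.

**Lemma 3.** *Let $x',y'$ lie in the unit ball of $Y$, and let $T,T'\subseteq T_n$ be trees. Put $x=\Pi_Tx'$ and $y=\Pi_{T'}y'$. Then*
$$|Dx|\le2,\qquad|\langle J_jx,y\rangle|\le10L_j\ \ (j\in[m]),\qquad|\langle J_0x,y\rangle|\le22.$$

*Proof.* By convexity, we may assume that $x'$ and $y'$ belong to the set (11). The operator $E_u^\top E_v$ is the projection onto the tree $\{w\in T_n:w^u=w^v\}$. So each of $x,y$ is either *short*, meaning that its $W$-norm is at most $1$, or *cut*, meaning that it equals $P_Vz$ for a tree $V$ and a slow vector $z$.

**Cut vectors.** Put $\alpha=\sqrt\theta/k$. By (5), (6) and (8),
$$k^{-2}\le\alpha\le2\sqrt{\mu/s}\le s^4/5.$$
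Let $\partial V$ be the set of words outside $V$ whose parent is in $V$. Then
$$DP_Vz=P_VDz-P_{\partial V}Sz.\tag{16}$$
Because $S$ is an isometry and $SP_Vz=P_VSz+P_{\partial V}Sz$,
$$|P_{\partial V}Sz|^2=|P_Vz|^2-|P_VSz|^2\le2|z|\,|Dz|\le2\alpha.$$
Hence every cut vector satisfies $|DP_Vz|^2\le3\alpha\le\ell^{-2}$.

The same estimate gives $|P_{\partial V}z'|\le\sqrt{2\alpha}+\sqrt\alpha$ for any slow $z'$. By (16), any two cut vectors therefore satisfy
$$|\langle P_{V'}z',DP_Vz\rangle|\le\alpha+\sqrt{2\alpha}\,(\sqrt{2\alpha}+\sqrt\alpha)\le5\alpha\le1.\tag{17}$$

**Bounds for both types.** For short or cut $x,y$, we claim that
$$|Dx|\le2,\qquad|(I-A_\ell)x|\le2,\qquad|Gx|\le3,$$
$$|P_jGx|\le5\sqrt{p_j},\qquad|P_jDy|\le2\sqrt{p_j/q_j}.$$
For short vectors, use $G=aA_\ell-S$, $a\le2$, (7), Lemma 1(3), and $|P_jy|\le\sqrt{p_j/q_j}$. For cut vectors, use the second expression in (9) and Lemma 1(3), together with
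$$|D^\top x|\le|Dx|\le1/\ell\le\sqrt{p_j},\qquad(a-1)|x|\le1.$$
Moreover, $|\langle x,Dy\rangle|\le2$. This follows from $|Dy|\le2$ if $x$ is short, from $|D^\top x|\le2$ if $y$ is short, and from (17) otherwise.

**Conclusion.** By (6),
$$|\langle J_jx,y\rangle|\le R\,|P_jGx|\,|P_jDy|\le10Rp_j/\sqrt{q_j}=10L_j.$$
In (15), the first two terms contribute at most $(2\mu+\delta)\theta\le4$. The third contributes at most
$$aR\big(|\langle x,Dy\rangle|+|(I-A_\ell)x|\,|Dy|\big)\le12,$$
and the last at most $R|Gx|\,|Dy|\le6$. ∎

**Lemma 4.** *For every tree $T\subseteq T_n$, every $j\in[m]$ and every $x\in Y^m$,*
$$\langle\mathcal L_Tx,x\rangle\ge\frac\mu{145}\|x\|^2,\qquad\|U^j\mathcal L_Tx\|_*\le169L_j\|x\|.$$

*Proof.* Write
$$v=\Pi_T\bar x,\quad\zeta_j=\Pi_T\xi_j,\quad\Xi^2=\sum_jL_j|\xi_j|^2,\quad Z^2=\sum_jL_j|D\zeta_j|^2.$$
For $y\in Y$, we have $\langle J_{j,T}y,y\rangle=\langle J_j\Pi_Ty,\Pi_Ty\rangle$. Since $\sum_jL_j\xi_j=0$, (13) and (7) give
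$$\langle\mathcal L_Tx,x\rangle=\langle Jv,v\rangle+\mu|\bar x-E_uv|_W^2+40s^{-6}Z^2+s\Xi^2+\mathcal R,$$
where
$$\mathcal R=\sum_j\big(\langle J_jv,\zeta_j\rangle+\langle J_j\zeta_j,v\rangle+\langle J_j\zeta_j,\zeta_j\rangle\big).$$

To bound $\mathcal R$, put $\nu(z)^2=|Dz|^2+(\mu/\theta)|z|^2$. By (8) and (9), $|Gz|\le3\ell\,\nu(z)$. Hence $|\langle J_jz,z'\rangle|\le3R\ell\,\nu(z)\nu(z')$. Let
$$\Omega^2=\sum_jL_j\nu(\zeta_j)^2\le Z^2+\mu\Xi^2.$$
Using $L_j\ge s$, Young's inequality, and $R\nu(v)^2\le\mu\mathcal E(v)^2$, we get
$$|\mathcal R|\le6Rs^{-3}\nu(v)\Omega+3Rs^{-3}\Omega^2\le\frac\mu4\mathcal E(v)^2+40s^{-6}\Omega^2.$$
As $40s^{-6}\mu\le s/2$, Lemma 2 yields
$$\langle\mathcal L_Tx,x\rangle\ge\mu\Big(\frac14\mathcal E(v)^2+|\bar x-E_uv|_W^2\Big)+\frac s2\Xi^2.$$
Lemma 2 also gives $\|\bar x\|_Y\le6\mathcal E(v)+|\bar x-E_uv|_W$. By Cauchy–Schwarz, the expression in parentheses is at least $\|\bar x\|_Y^2/145$. This proves the first claim.

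For the second, take $x,y\in Y^m$ of norm at most $1$. By (12), $|\xi_j|\le\sqrt\mu/s$, so $|\xi_j|_W\le1$ and $\|x^{(j)}\|_Y\le2$. Likewise $\|y^{(j)}\|_Y\le2$. Lemma 3 now gives
$$\begin{aligned}
|\langle J_{j,T}x^{(j)},y^{(j)}\rangle|&\le3\cdot10L_j\cdot4=120L_j,\\
|\langle J_{0,T}\bar x,y^{(j)}\rangle|&\le2(22+\mu\theta)\le46,\\
|\langle Q_T\xi_j,y^{(j)}\rangle|&\le320s^{-7}\sqrt\mu+2\sqrt{\mu\theta}\le3.
\end{aligned}$$
Substituting into (13) gives $|\langle U^j\mathcal L_Tx,y\rangle|\le169L_j$. ∎

Averaging over a long range of thresholds transfers these estimates to $F$.

**Lemma 5.** *There is a constant $C_n$, depending only on $\lambda,\mu,\theta,n$, such that*
$$|F(x)+b-\mathcal L_{T_n}x|\le C_n(1+|x|)/\Lambda.\tag{18}$$
*If $\Lambda$ is sufficiently large in terms of the same parameters, then $F$ is $(\mu/150)$-strongly monotone and $U^jF$ is $170L_j$-Lipschitz with respect to (12).*

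*Proof.* Suppose all blocks of $x$ vanish at $w^u$ for every $w\in T_n\setminus T$. Then $\mathcal L_Tx=\mathcal L_{T_n}x$, because $J_0$ and $D^\top$ are backward. The Euclidean operator norms of the $\mathcal L_T$ are bounded independently of $N$, $u$ and $T$. Hence, for every $x$,
$$|(\mathcal L_T-\mathcal L_{T_n})x|\le C_n(1+|x|)\max_{w\in T_n\setminus T}\sigma_w(x),\tag{19}$$
where an empty maximum is zero. Integration gives (18).

Now let $|x-y|\le e^{-\Lambda}/2$ and put $\eta=2|x-y|/(1+|y|)$. Then $|\sigma_w(x)-\sigma_w(y)|\le\eta\le e^{-\Lambda}$ for every $w$. Write
$$F(x)-F(y)=\frac1\Lambda\int_{e^{-\Lambda}}^1\mathcal L_{T(x,\tau)}(x-y)\frac{d\tau}\tau+\frac1\Lambda\int_{e^{-\Lambda}}^1\big(\mathcal L_{T(x,\tau)}-\mathcal L_{T(y,\tau)}\big)y\,\frac{d\tau}\tau.$$
The first term satisfies both estimates of Lemma 4.

In the second term, the two trees differ only if $\tau$ lies between $\sigma_w(x)$ and $\sigma_w(y)$ for some $w$. Such $\tau$ form a set of length at most $\eta\,\#T_n$. If $w$ is missing from either tree, then $\sigma_w(y)\le2\tau$. By (19),
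$$\big|\big(\mathcal L_{T(x,\tau)}-\mathcal L_{T(y,\tau)}\big)y\big|\le4C_n(1+|y|)\tau.$$
So the second term has Euclidean norm at most $8C_n\#T_n\,|x-y|/\Lambda$.

By the norm equivalence noted after (12), both claims hold for such pairs $x,y$ once $\Lambda$ is large. Dividing an arbitrary segment into equal short pieces extends them to all pairs. ∎

### 3.2 What the Queries Reveal

By Lemma 1, a query to block $j$ extends known words only by the letter $j$. The words found after $K$ queries should therefore be subsequences of the sequence of queried indices. We first show that these subsequences miss most long words.

**Lemma 6.** *Fix $j_1,\dots,j_K\in[m]$ and an integer $t\ge4(K+m)R/M$. A word of $t$ independent letters with law $p$ is a subsequence of $j_1\cdots j_K$ with probability at most $1/2$.*

*Proof.* Match an infinite random word greedily against $j_1,\dots,j_K$. Let $\pi_i$ be the law of its first unmatched letter after $i$ steps. Let $c_i=\pi_{i-1}(j_i)$ be the probability of a match at step $i$. A match exposes a fresh letter, so
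$$\pi_0=p,\qquad\pi_i=\pi_{i-1}+c_i(p-e_{j_i}).$$
The expected number of matched letters is $c=\sum_ic_i$.

For $\Phi_i=\sum_j\pi_i(j)^2/p_j$, direct expansion gives
$$\Phi_i-\Phi_{i-1}=2c_i-c_i^2/p_{j_i}-c_i^2.$$
Thus $\Phi_K+\sum_ic_i^2/p_{j_i}\le1+2c$. Pair the recursion for $\pi_i$ with the vector $(p_j^{-1/2})_j$, sum over $i$, and apply Cauchy–Schwarz:
$$(1+c)\sum_j\sqrt{p_j}=\sum_j\frac{\pi_K(j)}{\sqrt{p_j}}+\sum_i\frac{c_i}{\sqrt{p_{j_i}}}\le\sqrt{(m+K)(1+2c)}.$$
By (6), $c\le2(K+m)R/M$. A prefix is a subsequence exactly when greedy matching consumes it, so Markov's inequality finishes the proof. ∎

**Lemma 7.** *Let $n\ge K$ and $N\ge2(K+1)e^{2\Lambda}\#T_n$. Run a deterministic algorithm with $K$ block queries on (14), with $u$ chosen uniformly at random. With probability at least $1/2$, its output satisfies $\sigma_w(\hat x)\le e^{-\Lambda}$ for every $w\in T_n$ that is not a subsequence of the queried indices.*

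*Proof.* Consider a simulated run with queries $(j_t,x_t)$ and output $x_{K+1}$. Set
$$V_0=\{\varnothing\},\qquad V_t=V_{t-1}\cup V_{t-1}j_t.$$
So $V_t$ is the tree of subsequences of $j_1\cdots j_t$. The simulation answers query $t$ by (14), except that it uses only words of $V_{t-1}$ to form $T(x_t,\tau)$. All trees used in this answer lie in $V_{t-1}$. By Lemma 1(1) and (13), the answer depends only on the labels of words in $V_t$.

We may therefore draw each label when its word first enters some $V_t$. When $x_t$ is chosen, the labels outside $V_{t-1}$ are still independent and uniform. For $w\in T_n\setminus V_{t-1}$, condition further on all labels other than $u(w)$. Then $w^u$ is uniform over $N$ distinct coordinates, so the conditional expectation of $\sigma_w(x_t)^2$ is at most $1/N$.

By Markov's inequality and a union bound, with probability at least $1/2$,
$$\sigma_w(x_t)\le e^{-\Lambda}\qquad\text{for all }t\le K+1\text{ and }w\in T_n\setminus V_{t-1}.$$
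On this event, every simulated answer equals the true answer. By induction, the simulated and true runs coincide. ∎

### 3.3 Main Complexity Result

**Theorem 1 (Main Theorem).** *Let $\lambda\in(0,\infty)^m$, $s=\min_jL_j/\|\lambda\|_1$, $\chi\in[1,\infty]$ and $0<\gamma\le10^{-11}s^{14}\|\lambda\|_1$. Put*
$$\Gamma=\min\{\chi,\|\lambda\|_1/\gamma\}\cdot\|\lambda\|_{2/3}/\gamma.$$
*For every $K$, there exist a finite-dimensional normed space of distortion at most $\chi$, a partition of its coordinates into $m$ blocks, and a finite family of operators satisfying (1) and (2) with $F_j=U^jF$, with the following property. For $g=0$ and $x_0=0$, every randomized algorithm making at most $K$ queries satisfies, on some member of the family,*
$$\Pr\Big[\|\hat x-x^*\|\ge\tfrac1{40}e^{-CK/\Gamma}\|x_0-x^*\|>0\Big]\ge\tfrac12,$$
*where $C$ is a universal constant. Consequently, for $\epsilon\le10^{-8}$, both $\mathcal K_{\rm block}$ and $\mathcal K_{\rm sum}$ are $\Theta(\Gamma\log(1/\epsilon))$.*

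*Proof.* Normalize $\|\lambda\|_1=1$, and take $\mu=25500\gamma$ and $\theta=\min\{\chi,1/\mu\}$. Then (5) holds. By Lemma 5, for large $\Lambda$ the operators $F/170$, one for each labelling, satisfy (1) and (2). Their zeros are nonzero because $F(0)=-b$. Put
$$r=\sqrt{R/\mu},\qquad\varrho=\exp\big(-8K\mu/(M\theta)\big).$$

**Location of the solution.** Let $\mathbf h=(E_uh,\dots,E_uh)$. By Lemmas 1 and 2,
$$\|\mathbf h\|^2\le72\langle Jh,h\rangle/\mu\le144r^2.$$
By Lemma 1(2),
$$(\mathcal L_{T_n}\mathbf h-b)^{(j)}=E_u(J_j+L_jJ_0)(P_{T_n}h-h).$$
This tends to zero as $n\to\infty$, uniformly in $N$ and $u$. Strong monotonicity gives $\|x^*-\mathbf h\|\le150\|F(\mathbf h)\|_*/\mu$. By (18), taking first $n$ and then $\Lambda$ large ensures
$$\|x^*-\mathbf h\|\le\varrho r/100.\tag{20}$$

**Mass on undiscovered words.** For $w=i_1\cdots i_t$, we have $h_w^2=\beta^{2t}p_{i_1}\cdots p_{i_t}$. Let $V$ be the set of subsequences of any sequence of $K$ indices, and put $t_0=\lceil4(K+m)R/M\rceil$. Lemma 6 gives
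$$|(I-P_V)h|^2\ge\frac{\beta^{2t_0}}{2(1-\beta^2)}\ge\frac{\theta r^2}4\,\beta^{2t_0}.$$
Since $\beta\ge e^{-2(1-\beta)}$ and $m\le1/s$, we have $\beta^{2t_0}\ge\varrho^2e^{-20\mu/s}\ge\varrho^2/2$. Therefore
$$|(I-P_V)h|\ge\sqrt{\theta/8}\;\varrho r.\tag{21}$$
This holds for every index sequence, including an adaptively chosen one.

**Error of the output.** Take $n\ge K$ and choose $N$ as in Lemma 7. Fix the random seed, and pad the run to exactly $K$ queries. On the event of Lemma 7, with $V$ the set of subsequences of the queried indices, (12) gives
$$\sqrt\theta\,\|\hat x-\mathbf h\|\ge|(I-P_V)h|-|h-P_{T_n}h|-\sqrt{\#T_n}\,e^{-\Lambda}(1+|\hat x|).$$
We claim that $\|\hat x-\mathbf h\|\ge\varrho r/3$. This is clear if $\|\hat x-\mathbf h\|>r$. Otherwise $\|\hat x\|\le13r$, so $|\hat x|$ is bounded in terms of $\lambda,\mu,\theta$. The two subtracted terms can then be made arbitrarily small by the choice of $n$ and $\Lambda$, independently of the algorithm and of $N$. The claim follows from (21), as $1/\sqrt8>1/3$.

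Combining the claim with (20) and $\|\mathbf h\|\le12r$ gives $\|\hat x-x^*\|\ge\varrho\|x^*\|/40$. After averaging over the seed, this has probability at least $1/2$ for some fixed $u$. Also, $8\mu/(M\theta)\le C/\Gamma$ with $C=8\cdot25500^2$.

**Query bounds.** Accuracy $\epsilon$ requires $\epsilon\ge e^{-2CK/\Gamma}/3200$. For $\epsilon\le10^{-8}$, this implies $K\ge\Gamma\log(1/\epsilon)/(4C)$. The matching upper bound follows from Proposition 1 in Appendix A, together with (3) and $m\le\Gamma$. ∎

## 4 Examples

In this section, $\gamma$ and $\epsilon$ satisfy the assumptions of Theorem 1.

### 4.1 Highly Nonuniform Constants

The regime emphasized in [7] is $\|\lambda\|_{1/2}=O(L)$, where $L=\max_jL_j$. Write $\kappa=L/\gamma$. With a strongly convex regularizer, [7] needs $m+\kappa$ queries times a logarithm. With a strongly monotone operator, (4) gives $\Theta(\kappa^2\log(1/\epsilon))$.

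The Bregman divergence inside the logarithm in [7] cannot account for this difference. By (3), a quadratic divergence exists whose initial value is $O(\kappa\|x_0-x^*\|^2)$. Hence no reduction from the second setting to the first preserves both the parameters and the query count up to constants, even for $m=1$.

### 4.2 Uniform Constants

Let $L_j=1$ for all $j$. The worst-case complexity over all norms is
$$\Theta\big(m^{5/2}\gamma^{-2}\log(1/\epsilon)\big).$$
Treating $F$ as a single $m$-Lipschitz operator costs order $m^2\gamma^{-2}\log(1/\epsilon)$ full evaluations, each worth $m$ queries. Relative to this baseline, the best possible saving is of order $\sqrt m$.

### 4.3 Inner-Product Norms

For $\chi=1$, the norm has the form $\|x\|^2=\langle Hx,x\rangle$, and (4) becomes $\Theta(\|\lambda\|_{2/3}\gamma^{-1}\log(1/\epsilon))$. Thus blocks that are not orthogonal in this inner product can be as hard as general summands, even without constraints.

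Here strong monotonicity can be moved into the regularizer of a finite-sum problem. Take $g(x)=\frac\gamma2\|x\|^2$ and subtract $\gamma L_jHx/\|\lambda\|_1$ from $F_j$. The new components are $2L_j$-Lipschitz, and their sum is monotone. So the ideal $\|\lambda\|_1$ bound suggested in [7] is also unattainable for finite sums with a strongly convex regularizer.

## 5 Conclusion

For small $\gamma$, we determined the worst-case query complexity of strongly monotone variational inequalities jointly in the Lipschitz constants, the distortion and the accuracy. The answer is the same for blocks and for summands, and the geometric and sampling costs multiply.

Several questions remain open. Our norm couples the blocks, and the block complexity may be smaller for norms that depend only on the norms of the individual blocks. We also do not know whether (4) is attained in polynomial dimension, or for classical norms such as $\ell_p$. Finally, the restriction on $\gamma$ leaves open the moderately conditioned regime, where the additive cost of reading all $m$ components becomes relevant.

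## References

[1] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.

[2] M. H. Ammar and J. W. Wong. The design of teletext broadcast cycles. *Performance Evaluation*, 1985.

[3] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

[4] X. Cai, A. Alacaoglu and J. Diakonikolas. Variance reduced Halpern iteration for finite-sum monotone inclusions. ICLR, 2024.

[5] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

[6] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NIPS, 2014.

[7] J. Diakonikolas. A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. arXiv:2411.00979, 2024.

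[8] J. Diakonikolas and C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications to regression problems. arXiv:2101.11041, 2021.

[9] Y. Han, G. Xie and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*, 2024.

[10] R. C. James. A separable somewhat reflexive Banach space with nonseparable dual. *Bulletin of the AMS*, 1974.

[11] A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.

[12] G. Kotsalis, G. Lan and T. Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. *SIAM Journal on Optimization*, 2022.

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] N. T. Nguyen, I. Dorofeev, I. Podlipnova, Y. Dorn and A. Gasnikov. Complexity of multiblock convex-concave saddle-point problems with general smooth coupling. arXiv:2610.12656, 2026.

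[15] B. Palaniappan and F. Bach. Stochastic variance reduction methods for saddle-point problems. NIPS, 2016.

[16] Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[17] C. Song and J. Diakonikolas. Cyclic coordinate dual averaging with extrapolation. *SIAM Journal on Optimization*, 2023.

[18] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 2000.

[19] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.

[20] Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038, 2026.

## Appendix A: A Matching Algorithm

**Proposition 1.** *Suppose (1) and (2) hold for a norm of distortion at most $\chi<\infty$. For $\epsilon\le1/2$, accuracy $\epsilon$ is attainable with $O\big((m+\chi\|\lambda\|_{2/3}/\gamma)\log(1/\epsilon)\big)$ queries.*

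*Proof.* After a linear change of variables, assume $\|x\|^2\le|x|^2\le\chi\|x\|^2$. Each $F_j$ is then $L_j$-Lipschitz for $|\cdot|$. Let $M=\|\lambda\|_{2/3}$, $q_j=(L_j/M)^{2/3}$ and $\alpha=\sum_jq_j^2\le1$.

Start from $x=w_1=\dots=w_m=x_0$ and store the values $F_j(w_j)$. In each iteration, draw $i$ and $i'$ independently from $q$, and compute
$$z=(1-\alpha)x+\sum_jq_j^2w_j,\qquad y=\operatorname{prox}_{g/M}\Big(z-\frac1M\sum_jF_j(w_j)\Big),$$
$$v=\frac{F_i(y)-F_i(w_i)}{q_i},\qquad x^+=y-\frac vM.$$
Then replace both $x$ and $w_{i'}$ by $x^+$, and update the stored value of $F_{i'}$. An iteration uses two queries.

Condition on the past. The optimality condition for $y$, monotonicity of $\partial g$, and (2) give
$$\langle M(z-y)+\mathbb Ev,\;y-x^*\rangle\ge\gamma\|y-x^*\|^2.$$
Also, $\mathbb E|v|^2\le M^2\sum_jq_j^2|y-w_j|^2$. Expand $|x^+-x^*|^2$ and apply the identity
$$|y-x^*|^2+2\langle c-y,y-x^*\rangle=|c-x^*|^2-|c-y|^2$$
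with $c=x,w_1,\dots,w_m$. The terms $-q_j^2|w_j-y|^2$ cancel the second moment of $v/M$, leaving
$$\mathbb E|x^+-x^*|^2\le(1-\alpha)|x-x^*|^2+\sum_jq_j^2|w_j-x^*|^2-\frac{2\gamma}M\|y-x^*\|^2.$$

Each $w_j$ is replaced with probability $q_j$. Therefore the potential
$$\Psi=(1-\alpha)|x-x^*|^2+\sum_jq_j|w_j-x^*|^2$$
decreases in expectation by at least $(2\gamma/M)\|y-x^*\|^2$. Initially, $\Psi\le2\chi\|x_0-x^*\|^2$. The average $\bar y$ of the points $y$ over $\lceil2\chi M/\gamma\rceil$ iterations thus satisfies
$$\mathbb E\|\bar y-x^*\|^2\le\tfrac12\|x_0-x^*\|^2.$$
Run $\lceil\log_2(1/\epsilon)\rceil$ such stages, each starting from the previous average and spending $m$ queries on initialization. ∎
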